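# A short proof of the uniform shattering bound for multi-step learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fraser (2016) proved a gap between two learners of a statistical model with binary labels. One is given a representation that reduces the problem to a class of small VC dimension. The other is not, and its risk is bounded below in terms of γ-uniform shattering. We prove this lower bound in two short paragraphs, by a change of measure and the classical observation that an unobserved fair coin cannot be predicted. No counting or auxiliary lemma is needed. The resulting bound is stronger, and it is attained by a noise-free model under mean 0-1 loss. For completeness we also prove the accompanying upper bound by standard methods. That bound must be read as a bound on excess risk in noisy classification, and it requires the logistic loss to be normalized to vanish on correct predictions.

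## 1 Introduction

In PAC learning, the concept class and the distribution of inputs are unrelated. In a joint statistical model $\mathcal P$ on $X\times Y$ they may be tightly linked, and a learner that first extracts a representation from the marginal can then need far fewer labels. The main result of Fraser (2016, Theorem 3) quantifies this advantage. Its upper bound, for the two-step learner, is classical VC theory. Its new content is the lower bound for the single-step learner.

The original proof of the lower bound is combinatorial. It stratifies samples by the number of shattered sets they meet and groups distributions by their likely labels. It then replaces the learner's output by a majority vote on each set and counts disagreements. None of these steps is needed if the test point is drawn together with the sample. One only has to ask whether the test point falls in a set that the sample missed.

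**Relation to other work.** Bounding all marginals below by one reference measure goes back to Niyogi (2013). Fraser (2016) made this a definition, and handled noise by keeping only the most likely labels. We use both ideas. The unobserved coin is the standard no-free-lunch argument; see Devroye et al. (1996, Chapters 7 and 14) or Shalev-Shwartz and Ben-David (2014, Theorem 5.1). Our contribution is to combine these ideas so that the combinatorics disappears. We know of no earlier simplification of the theorem. Fraser and Létourneau (2022) give an analogue for reinforcement learning. Göpfert et al. (2019) explain how knowing the marginal, as assumed here, differs from having finitely many unlabeled points.

Only the abstract and supplement of Fraser (2016) were at hand during writing. The definitions, theorem and proof outline attributed to its main text are reproduced from memory and checked against the supplement where possible. All hypotheses are stated below, and no proof relies on that paper.

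**Outline of paper.** Section 2 fixes the setting. Section 3 defines shattering and the two risks, then states the theorem and proves the lower bound. Section 4 gives an extremal example. The appendices discuss the losses and prove the upper bound.

## 2 Setup

Let $Y=\{0,1\}$ and let $\mathcal P$ be a set of distributions on $X\times Y$. For $p\in\mathcal P$, write $p_X$ for the marginal and $\eta_p(x)=p(1\mid x)$. The target $f_p$ is of one of three types:

1. *Noise-free classification:* $f_p=\eta_p$ takes values in $\{0,1\}$.
2. *Noisy classification:* $f_p=\mathbf 1[\eta_p>1/2]$.
3. *Regression:* $f_p=\eta_p$ takes values in $[0,1]$.

An algorithm $A$ maps a sample $\bar z=((x_1,y_1),\dots,(x_m,y_m))\sim p^m$, with $m\ge1$, to a function $A(\bar z)$ on $X$. This function is binary in types 1 and 2, and $[0,1]$-valued in type 3. The results hold whether or not it is required to lie in $\{f_p:p\in\mathcal P\}$. We make the usual measurability assumptions on algorithms and suprema.

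In type 3 the pointwise loss $\ell$ is absolute or squared loss. In types 1 and 2 it may also be 0-1, hinge or logistic loss, the last shifted so that a correct prediction costs $0$. On binary arguments each of these losses is $w$ times the 0-1 loss for some $w\in[1,2]$ (Appendix A). The global loss $L(f,f_p)$ is either the mean or the $L^2$-norm of $\ell(f(x),f_p(x))$ under $p_X$. In type 2 we also consider the *excess risk*

$$
\mathbb E_p\,\ell(f(x),y)-\mathbb E_p\,\ell(f_p(x),y)=w\int|2\eta_p-1|\,\mathbf 1[f\ne f_p]\,dp_X. \tag{1}
$$

## 3 Uniform shattering and the gap between learners

**Definition 1** (Fraser). Let $0<\alpha\le 1/2$ and $0<\gamma\le1$. The model $\mathcal P$ *$\alpha$-shatters* disjoint sets $S_1,\dots,S_n\subset X$ *$\gamma$-uniformly* if there are a probability measure $q$ on $X$ and distributions $p_\omega\in\mathcal P$, for $\omega\in\{0,1\}^n$, such that:

- $q(S_i)\ge\gamma/n$ for every $i$;
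- $(p_\omega)_X\ge q$ as measures on $S=\bigcup_iS_i$, for every $\omega$;
- $p_\omega(\omega_i\mid x)\ge 1/2+\alpha$ for every $\omega$, every $i$ and every $x\in S_i$.

The *$\gamma$-uniform $\alpha$-shattering dimension* is the supremum of such $n$.

Fraser's theorem also asserts that a stronger notion of shattering removes the penalty for noise. The following notion suffices. Call the shattering *local* if, for $x\in S_i$, the conditional $p_\omega(\cdot\mid x)$ depends on $\omega$ only through $\omega_i$.

### 3.1 Underlying structure

Assume $f_p=g_\theta\circ t$, where the representation $t$ is determined by $p_X$ and $g_\theta$ belongs to a fixed family $\mathcal G$. When $\mathcal G$ is real-valued, its VC dimension means that of its subgraphs $\{(s,r):r\le g_\theta(s)\}$. Only the upper bound uses this structure.

### 3.2 Learning rates

The minimax risks without and with knowledge of the marginal, and hence of $t$, are

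$$
R(m)=\inf_A\sup_{p\in\mathcal P}\mathbb E\,L(A(\bar z),f_p),\qquad
Q(m)=\sup_{\nu}\inf_A\sup_{p\in\mathcal P:\ p_X=\nu}\mathbb E\,L(A(\bar z),f_p),
$$

where $\nu$ ranges over the marginals of $\mathcal P$.

### 3.3 Main result

Two constants record the loss and the noise.

- Let $b=1$ in types 1 and 2, except that $b=2\alpha$ if $L$ is the excess risk (1). In type 3, let $b=\alpha$ for absolute loss and $b=\alpha^2$ for squared loss.
- Let $c=1$ in type 1 or when the shattering is local. Otherwise let $c=(1/2+\alpha)^m$.

**Theorem 2.**

**(a)** *If $\mathcal P$ $\alpha$-shatters $n$ sets $\gamma$-uniformly, then*

$$
R(m)\ \ge\ \frac{b\,c\,\gamma^{m+1}}{2}\Big(1-\frac1n\Big)^m. \tag{2}
$$

*In particular, if $n\ge(1+\epsilon)m$ with $0<\epsilon<3$, then $R(m)>\epsilon\,b\,c\,\gamma^{m+1}/8$.*

**(b)** *If $\mathcal G$ has VC dimension $d$, and in type 2 the loss $L$ is the excess risk, then*

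$$
Q(m)\ \le\ U:=16\sqrt{\frac{d\log(m+1)+\log 8+1}{2m}}.
$$

Fraser's bounds are the last inequality of (a) and the inequality of (b). Some upper limit on $\epsilon$ is necessary (Section 4), and so is the use of excess risk in (b) (Appendix A).

**Proof of (a).** Let $\mu=\frac1n\sum_i q(\cdot\mid S_i)$. Then $\mu(S_i)=1/n$ and $(p_\omega)_X\ge\gamma\mu$. For $x\in S_i$ put $\omega(x)=\omega_i$, and say that $f$ *errs at* $x$ if $\mathbf 1[f(x)>1/2]\ne\omega(x)$. An error costs at least $b$ under $p_\omega$: in types 1 and 2 it is a misclassification, and in type 3 it misses the target by at least $\alpha$. Since an $L^2$-norm is at least the mean, every choice of $L$ satisfies $L(f,f_{p_\omega})\ge b\gamma\,\mu\{x:f\text{ errs at }x\}$.

*Change of measure.* Let $\tilde p_\omega$ be the law of $(x,y)$, where $x\sim\mu$ and $y=\omega(x)$. In the local case draw $y$ from $p_\omega(\cdot\mid x)$ instead. Definition 1 gives $p_\omega\ge\gamma c^{1/m}\tilde p_\omega$, and so $p_\omega^m\ge c\gamma^m\tilde p_\omega^m$. Hence, for every $A$,

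$$
\mathbb E_{\bar z\sim p_\omega^m}L(A(\bar z),f_{p_\omega})\ \ge\ b\,c\,\gamma^{m+1}\Pr_{\bar z\sim\tilde p_\omega^m,\ x_0\sim\mu}\{A(\bar z)\text{ errs at }x_0\}. \tag{3}
$$

*The unobserved coin.* On the right of (3), draw $\omega$ uniformly. The points $x_0,\dots,x_m$ are i.i.d. with law $\mu$ and independent of $\omega$. With probability $(1-1/n)^m$, the set $S_i$ containing $x_0$ contains none of $x_1,\dots,x_m$. Given any such points, the law of the labels involves only the bits $\omega_k$ with $k\ne i$. Thus $\omega_i$ is a fair coin independent of $A(\bar z)(x_0)$, and $A(\bar z)$ errs at $x_0$ with probability $1/2$. So for some $\omega$ the probability in (3) is at least $\frac12(1-1/n)^m$, which proves (2).

Finally, $(1-1/n)^m\ge1-m/n\ge\epsilon/(1+\epsilon)>\epsilon/4$. ∎

Part (b) is classical. For binary functions and 0-1 risk, it is the bound for empirical risk minimization in Devroye et al. (1996, Corollary 12.1), combined with Sauer's lemma. Appendix B gives a direct proof that also covers the other losses, regression and the $L^2$-norm.

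## 4 An extremal example

Let $X$ be the disjoint union of $[0,1)$ and $\{0,1\}^n$, and let $S_i=[\frac{i-1}n,\frac in)$. Give $p_\omega$ the marginal $\gamma\,\mathrm{Leb}+(1-\gamma)\delta_\omega$. Its labels are noise-free, equal to $\omega_i$ on $S_i$ and to $0$ on $\{0,1\}^n$. The model $\{p_\omega\}$ satisfies Definition 1, with $q$ any one of its marginals.

Consider the following learner. If the sample contains the atom, it reads off $\omega$. Otherwise it copies the observed bits and guesses the rest with fair coins. It can take these coins from the binary digits of the fractional part of $nx_1$, so it is deterministic.

This learner errs exactly when all of $x_0,\dots,x_m$ lie in $[0,1)$, the set containing $x_0$ is missed by the sample, and the guess is wrong. For every $\omega$, its expected mean 0-1 loss is therefore

$$
\tfrac12\,\gamma^{m+1}(1-1/n)^m .
$$

So (2) is an equality in this model, for all $m$, $n$ and $\gamma$. In particular, the bound $\epsilon\gamma^{m+1}/8$ fails for $\epsilon\ge4$. When $\gamma<1$ the marginal determines $\omega$, so we may take $t=f_p$ and $\mathcal G=\{\mathrm{id}\}$, and $Q(m)=0$.

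## 5 Conclusion

Uniform shattering says that each $p_\omega$ contains a fixed fraction of an ordinary no-free-lunch problem. Restricting the sample and the test point to that fraction costs $c\gamma^{m+1}$, and what remains is a coin toss. The argument also shows that the bound does not deteriorate as $\epsilon\to0$. Whenever $n>m$ we have $(1-1/n)^m>1/e$, and so $R(m)>bc\gamma^{m+1}/6$.

## References

- L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition.* Springer, 1996.
- M. Fraser. Multi-step learning and underlying structure in statistical models. *NIPS 29*, 2016.
- M. Fraser and V. Létourneau. Inexperienced RL agents can't get it right: lower bounds on regret at finite sample complexity. *CoLLAs*, PMLR 199:327–334, 2022.
- C. Göpfert, S. Ben-David, O. Bousquet, S. Gelly, I. Tolstikhin and R. Urner. When can unlabeled data improve the learning rate? arXiv:1905.11866, 2019.
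- T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. arXiv:1502.06134, 2015.
- P. Niyogi. Manifold regularization and semi-supervised learning: some theoretical analyses. *JMLR* 14:1229–1250, 2013.
- S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning.* Cambridge University Press, 2014.

## A Remarks on the losses

For binary $a,a'$ put $s=(2a-1)(2a'-1)$. The 0-1, absolute and squared losses have $w=1$. The hinge loss $\max(0,1-s)$ has $w=2$. The logistic loss $\log_2(1+e^{-s})$, less its value at $s=1$, has $w=\log_2e$. Undoing this shift can only increase $L$, so (a) also holds for the unshifted loss. Part (b) cannot hold for the mean or norm of the unshifted loss, which is bounded away from zero while $U\to0$.

In type 2, part (b) would be false if $L$ measured disagreement with $f_p$. To see this, take the model of Section 4 with $n=2m$ and $\gamma=1/2$. Add a point $*$ and two distributions with marginal $\delta_*$ and $\eta\equiv\frac12\pm\frac1{4m}$. Set $t\equiv0$ for this marginal, and let $\mathcal G$ consist of the identity and negation on $\{0,1\}$, so that $d=1$.

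The two new sample laws are within total variation $1/2$ and have opposite targets. Under one of them, any algorithm disagrees with the target with probability at least $1/4$. Thus $Q(m)\ge1/4>U$ for large $m$.

Part (a) holds both for disagreement and for excess risk, so the two learners can still be compared under the same loss.

## B The upper bound in detail

The argument is standard symmetrization with a quadratic offset, as in Liang et al. (2015). It uses three textbook facts.

- *Sauer's lemma.* A class of VC dimension $d$ cuts out at most $(k+1)^d$ subsets of any $k$ points.
- *Hoeffding's lemma.* If $\xi$ has mean zero and lies in an interval of length $r$, then $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2r^2/8}$ for all real $\lambda$.
- *Maximal inequality.* If $\mathbb Ee^{W_k}\le1$ for $k=1,\dots,N$, then $\mathbb E\max_kW_k\le\log\sum_k\mathbb Ee^{W_k}\le\log N$.

Fix a marginal $\nu$. The class $F=\{f_p:p_X=\nu\}\subset\mathcal G\circ t$ has VC dimension at most $d$. Put $f^\flat=\lfloor mf\rfloor/m$, which equals $f$ when $f$ is binary. The value $f^\flat(x)$ is determined by the $m$ indicators $\mathbf 1[k/m\le f(x)]$, $1\le k\le m$. By Sauer's lemma, the functions $f^\flat$ have at most $(2m^2+1)^d\le N:=(m+1)^{3d}$ restrictions to any $2m$ points.

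Write $P$ for expectation under $p$ and $P_m$ for the sample mean. The algorithm returns an $\hat f\in F$ minimizing $P_m(f^\flat-y)^2$.

**Symmetrization.** Let $V$ be a class of $[0,1]$-valued functions on $X\times Y$ with at most $N$ restrictions to any $2m$ points. For every $\lambda>0$,

$$
\mathbb E\sup_{v\in V}\Big[(P-P_m)v-\tfrac\lambda2(P+P_m)v\Big]\le\frac{\log N}{\lambda m}. \tag{4}
$$

Indeed, by Jensen's inequality, replacing $P$ by the mean over an independent second sample can only increase the left side. Let $v_j,v_j'$ be the values of $v$ on the two samples. Swap their $j$th points according to independent uniform signs $\sigma_j$, which preserves their joint law. Then $\lambda m$ times the bracket becomes

$$
W_v=\sum_j\Big[\lambda\sigma_j(v_j'-v_j)-\tfrac{\lambda^2}2(v_j'+v_j)\Big].
$$

Given the samples, there are at most $N$ such variables. Each has $\mathbb E_\sigma e^{W_v}\le1$ by Hoeffding's lemma, since $(v_j'-v_j)^2\le v_j'+v_j$. The maximal inequality gives (4).

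**Type 2.** Let $v_f=\mathbf 1[f(x)\ne y]$. Since $P_mv_{\hat f}\le P_mv_{f_p}$, the expected excess risk is at most $w\,\mathbb E\sup_f(P-P_m)v_f$. By (4), this is at most

$$
2\inf_{\lambda>0}\Big(\lambda+\frac{\log N}{\lambda m}\Big)=4\sqrt{\frac{\log N}m}\le U.
$$

**Types 1 and 3.** Put $\xi=y-f_p(x)$ and $u_f=f^\flat-f_p$, and write $u=u_{\hat f}$. Given the inputs, the $\xi_j$ are independent, have mean zero and lie in intervals of length $1$. By Hoeffding's lemma, the maximal inequality applies to the variables $\frac m2P_m(4\xi u_f-u_f^2)$. Hence

$$
\mathbb E\,P_m(4\xi u-u^2)\le\frac{2\log N}m.
$$

By the choice of $\hat f$,

$$
\mathbb E\,P_m(u^2-2\xi u)\le\mathbb E\,P_m(u_{f_p}^2-2\xi u_{f_p})=Pu_{f_p}^2\le\frac1m.
$$

Adding twice the second inequality to the first gives $\mathbb E\,P_mu^2\le(2\log N+2)/m$. Now (4), with $\lambda=1$ and $V=\{u_f^2:f\in F\}$, yields

$$
\mathbb E\,Pu^2\le3\,\mathbb E\,P_mu^2+\frac{2\log N}m\le\frac{8\log N+6}m.
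$$

Since $(\hat f-f_p)^2\le u^2+2/m$,

$$
\mathbb E\|\hat f-f_p\|_{L^2(\nu)}^2\le\frac{24d\log(m+1)+8}m\le\frac{U^2}4.
$$

Every loss considered satisfies $\ell(a,a')\le2|a-a'|$. So $L(\hat f,f_p)\le2\|\hat f-f_p\|_{L^2(\nu)}$ for both the mean and the norm, and Jensen's inequality gives $\mathbb E\,L(\hat f,f_p)\le U$. ∎
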